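# The Price of an Unknown Distribution in Hybrid Online Learning Is Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a predictor loses by *not knowing* the feature distribution in hybrid online learning, where the features are i.i.d. and the labels are adversarial. If the distribution $\mu$ is known, the minimax regret under absolute loss is exactly the Rademacher complexity $\mathsf{Rad}_T(\mathcal H,\mu)$. For every class of VC-dimension $d$, we construct one *oracle-efficient* predictor whose regret is at most $\mathsf{Rad}_T(\mathcal H,\mu)+(d\log T)^{O(1)}$ for all $\mu$ simultaneously. It matches the exact value of the game for each distribution, with leading constant one, against an adaptive adversary and without auxiliary samples. We also show that an additive $\Omega(d\log T)$ is unavoidable, and that a single change of distribution raises the price to $\Omega(\sqrt T)$.

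## 1 Introduction

In *hybrid* online learning (Lazaric and Munos, 2012), the features are drawn from a fixed distribution and an adversary chooses the labels. A predictor that knows the distribution can simulate the remaining features by *random play-out* (Rakhlin et al., 2012). Under absolute loss this is exactly minimax optimal.

For an unknown distribution, previous work has determined the *order* of the regret. Rakhlin et al. (2011) compared the two games at the level of learnability. Covering arguments give $\tilde O(\sqrt{dT})$ regret (Lazaric and Munos, 2012; Wu and Szpankowski, 2026). Wu, Sima and Szpankowski (2024) obtained the first oracle-efficient bound, $\tilde O(T^{3/4})$, by drawing the play-out from past features. Okoroafor et al. (2026) improved it for constrained adversaries. Buzaglo and Hazan (2026) reached $\tilde O(\sqrt{dT})$ with one oracle call per round, and Voitovych et al. (2026) proved a related bound for smoothed features. Each of these guarantees gives up at least a constant *factor* relative to the informed predictor.

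This paper asks for the *additive* cost of not knowing the distribution. There is reason to expect it to be as large as the regret itself. After $t$ rounds the distribution is known only to accuracy $t^{-1/2}$, the minimax prediction depends on it to first order, and the adversary knows the sign of the error. These errors sum to order $\sqrt T$. Wu et al. (2024) isolate the cost of a misspecified play-out as a *discrepancy* between two relaxations. They bound it by $\tilde O(\sqrt{M^3/N})$ for $M$ rounds played with $N$ earlier samples, which is linear in $M$ when $N\asymp M$.

**Problem formulation.** Let $\mathcal H\subset\{0,1\}^{\mathcal X}$ have VC-dimension $d\ge1$. In round $t\in[T]$, the predictor $\Psi$ sees a fresh $x_t\sim\mu$, outputs $\hat y_t\in[0,1]$, and then sees a label $y_t\in[0,1]$. The adversary knows $\mu$, $x_t$ and the whole past. The loss $\ell$ is convex and $L$-Lipschitz in its first argument. The regret at $\mu$ is
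$$\tilde r_T(\mathcal H,\Psi,\mu)=\mathbb E_{x_1}\sup_{y_1}\mathbb E_{\hat y_1}\cdots\mathbb E_{x_T}\sup_{y_T}\mathbb E_{\hat y_T}\Big[\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h(x_t),y_t)\Big].$$
With independent uniform signs $\epsilon_t$, let
$$\mathsf{Rad}_T(\mathcal H,\mu)=\mathbb E\sup_{h\in\mathcal H}\sum_{t=1}^T\epsilon_th(x_t).$$
Under absolute loss this equals $\inf_\Psi\tilde r_T(\mathcal H,\Psi,\mu)$ (Fact 1). For that loss we define
$$\mathsf{Price}_T(\mathcal H)=\inf_\Psi\sup_\mu\big[\tilde r_T(\mathcal H,\Psi,\mu)-\mathsf{Rad}_T(\mathcal H,\mu)\big].$$

### 1.1 Results and Techniques

**Theorem 1 (Informal).** *Every class of VC-dimension $d$ has $\mathsf{Price}_T(\mathcal H)\le(d\log T)^{O(1)}$, and an oracle-efficient predictor attains this bound. Some classes of VC-dimension $d$ have $\mathsf{Price}_T(\mathcal H)=\Omega(d\log T)$.*

For a fixed class and any $\mu$ under which two hypotheses differ, our regret is therefore within a factor $1+\tilde O(T^{-1/2})$ of the informed optimum. To our knowledge, even an $o(\sqrt T)$ price was not known for general VC classes, with or without computational constraints.

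We retain the epochs, side-information and approx-admissibility viewpoint of Wu et al. (2024), but never restart the game. Our relaxation is a soft maximum with Gaussian noise on past features. Voitovych et al. (2026) use such perturbed exponential weights as an analytical device, and we calibrate the noise to the exact remaining horizon. We then show that the discrepancy of an epoch can be large only if its labels clearly separate a leading hypothesis from another hypothesis. A *hedge* bets on these local differences and earns the discrepancy back at polylogarithmic cost.

**A relative anti-concentration inequality.** Both the regret and the running time depend on how often hypotheses nearly tie. For binary functions, the differences $h'-h$ from a fixed $h$ have nonnegative inner products. For polyhedra with such normals we prove a multiplicative form of the inequality of Nazarov (2003), building on his argument with disjoint outer normal regions. Additive estimates of this type underlie Gaussian approximation with degenerate covariance (Fang et al., 2023; see also Chernozhukov et al., 2026; Lopes and Masini, 2026). We need a relative estimate because we sum over $T^{O(d)}$ polyhedra.

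**Shifting distributions.** The i.i.d. assumption is essential. One possible change of distribution, even at a known time, makes the price $\Omega(\sqrt T)$ (Proposition 13).

## 2 Notation and Preliminaries

**Oracle-efficient predictors.** Given features $x_s$ and real weights $\lambda_s$, the ERM oracle returns a maximizer of $\sum_s\lambda_sh(x_s)$ over $\mathcal H$, with fixed tie-breaking. For binary classes this is weighted ERM under absolute loss. The returned hypothesis can be evaluated at new points. Large weights let us prescribe values at given points, or detect that this is impossible.

A predictor is *oracle-efficient* if its expected running time is polynomial in $T$, with an exponent independent of $\mathcal H$. Oracle calls and real arithmetic have unit cost. The predictor knows $T$ and $d$, and we make the usual measurability assumptions.

**The informed game.** The following fact goes back to Cover (1965); see also Rakhlin and Sridharan (2016).

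**Fact 1.** *Under absolute loss, $\inf_\Psi\tilde r_T(\mathcal H,\Psi,\mu)=\mathsf{Rad}_T(\mathcal H,\mu)$.*

*Proof.* With $c=2y-1$, we have $|\hat y-y|-|h(x)-y|\le c(h(x)-\hat y)$, with equality for $y\in\{0,1\}$. Fair random labels give the lower bound. For the upper bound, average over future features and signs to define
$$\psi(c)=\mathbb E\sup_h\Big[\sum_{s<t}c_sh(x_s)+c\,h(x_t)+\sum_{s>t}\epsilon_sh(x_s)\Big],$$
and predict $\hat y_t=(\psi(1)-\psi(-1))/2\in[0,1]$. Convexity gives $\psi(c)-c\hat y_t\le(\psi(1)+\psi(-1))/2$, which telescopes in expectation. ∎

**Constants.** For a sufficiently large absolute constant $C_0$ and $T\ge2$, put
$$D=\lceil C_0d\log T\rceil,\qquad A=D^3,\qquad Q=A^3.$$
We freely use that $D$ exceeds any fixed absolute constant. In the proofs, $O(\cdot)$ hides only absolute constants.

**Empirical distributions.** Let $\mathcal E$ consist of the sets $\{h=h'\ne h''\}$ with $h,h',h''\in\mathcal H$. It contains every disagreement set. We call $\hat\mu$ *$\eta$-close* to $\mu$ if $|\sqrt{\hat\mu(E)}-\sqrt{\mu(E)}|\le\eta$ for all $E\in\mathcal E$. Let $\mathcal G$ be the event that, for every interval $I\subset[T]$, the empirical distribution of $(x_t)_{t\in I}$ is $\sqrt{D/|I|}$-close to $\mu$.

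**Fact 2.** *We have $\Pr[\mathcal G]\ge1-T^{-10}$. On $\mathcal G$:*

1. *two hypotheses that agree on $N$ consecutive features disagree on at most $4D$ of the next $N$;*
2. *two hypotheses with $\mu(h\ne h')\le1/T$ disagree on at most $2D$ of the $T$ features.*

*Proof.* We use the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For $n$ samples and a family of sets with growth function $\Pi$, each of $\sup_E(\mu(E)-\hat\mu(E))/\sqrt{\mu(E)}$ and $\sup_E(\hat\mu(E)-\mu(E))/\sqrt{\hat\mu(E)}$ exceeds $\eta$ with probability at most $4\Pi(2n)e^{-n\eta^2/4}$. By Sauer's lemma, $\Pr[\mathcal G^c]\le8T^2(2T+1)^{3d}e^{-D/4}\le T^{-10}$. Closeness bounds the two counts by $(2\sqrt D)^2$ and $(1+\sqrt D)^2$. ∎

**Unconstrained predictions.** Our predictor computes $z_t\in\mathbb R$ and outputs its projection $\hat y_t$ onto $[0,1]$. Choose $c'_t\in[-1,1]$ so that $-Lc'_t$ is a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$. Set $c_t=0$ if $c'_t(z_t-\hat y_t)>0$, and $c_t=c'_t$ otherwise. This is a version of the constraint-removal reduction of Cutkosky and Orabona (2018). Write
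$$v_t(h)=\sum_{s\le t}c_sh(x_s).$$

**Fact 3.** *On every sequence, the regret is at most $L\big(\sup_hv_T(h)-\sum_tc_tz_t\big)$.*

*Proof.* By convexity it suffices to show $c'_t(a-\hat y_t)\le c_t(a-z_t)$ for $a\in[0,1]$. This is immediate if $c'_t(z_t-\hat y_t)\le0$. Otherwise $\hat y_t$ maximizes $a\mapsto c'_ta$ on $[0,1]$, so the left side is nonpositive. ∎

## 3 Oracle-Efficient Regret Bounds with Leading Constant One

Our main result is the following.

**Theorem 2.** *There is an oracle-efficient predictor $\Psi$, making $O(T^3\log T)$ oracle calls per round in expectation, such that for every distribution $\mu$,*
$$\tilde r_T(\mathcal H,\Psi,\mu)\le L\,\mathsf{Rad}_T(\mathcal H,\mu)+5LD^{45}.$$
*In particular, $\mathsf{Price}_T(\mathcal H)=O((d\log T)^{45})$.*

The regret never exceeds $LT$, so throughout the proof we assume $T\ge D^{45}=A^{15}$.

### 3.1 The Gaussian Relaxation

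Fix a family $(h_i)$ of at most $e^D$ hypotheses and a measure $\nu$ of mass at most $T$. Let $G_\nu$ be the centered Gaussian process with $\mathbb E\,G_\nu(f)G_\nu(f')=\int ff'\,d\nu$. We also write $G_\nu$ for the vector $(G_\nu(h_i))_i$, and $\mathbf h(x)=(h_i(x))_i$. For a vector $b$ of offsets, define
$$R_\nu(b)=\mathbb E\log\sum_ie^{b_i+G_\nu(h_i)},\qquad P_i=\frac{e^{b_i+G_\nu(h_i)}}{\sum_je^{b_j+G_\nu(h_j)}},$$
$$p_i=\mathbb EP_i,\qquad w_{ij}=\mathbb EP_iP_j,\qquad w_{ijk}=\mathbb EP_iP_jP_k,\qquad\bar p_i=p_i+e^{-3D}.$$
Note that $\sum_i\bar p_i\le2$. We display the dependence on $\nu$, $b$ or the family when needed. Derivatives in $b$ along a direction $u$ satisfy
$$\partial_uR_\nu=\sum_ip_iu_i,\qquad\partial_up_i=\sum_jw_{ij}(u_i-u_j),\qquad\partial_uw_{ij}=\sum_kw_{ijk}(u_i+u_j-2u_k).\tag{1}$$

Let $S_{ij}=\{h_i\ne h_j\}$ and $\rho_{ij}=\sqrt{\nu(S_{ij})}$. The *curvature* along a signed measure $\phi$ is
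$$\Gamma^\nu_\phi(b)=\sum_{i,j}w_{ij}\,\phi(S_{ij}).$$
Gaussian interpolation and addition of independent noises give, for $\theta\ge0$,
$$\frac d{ds}R_{\nu+s\phi}(b)=\frac14\Gamma_\phi^{\nu+s\phi}(b),\qquad\Gamma_\phi^{(1+\theta)\nu}(b)=\mathbb E\,\Gamma_\phi^\nu(b+G_{\theta\nu}).\tag{2}$$

**Near-ties.** Our estimates rest on the following inequality, proved in Appendix A.

**Lemma 3 (Relative Anti-Concentration).** *Let $\mathbf n_1,\dots,\mathbf n_m$ be unit vectors with nonnegative pairwise inner products, where $m\le2e^D$, and let $\beta\in\mathbb R^m$. Let $F(\delta)$ be the standard Gaussian measure of*
$$K_\delta=\{z:\langle\mathbf n_j,z\rangle\le\beta_j+\delta\text{ for all }j\}.$$
*Then $\log(F(\delta)+e^{-5D})$ is $A$-Lipschitz in $\delta$.*

Within a triple $(i,j,k)$, let $E_k=\{h_i=h_j\ne h_k\}$ and $a_k=\nu(E_k)$, and define $E_i,a_i,E_j,a_j$ likewise. Thus $S_{ij}$ is the disjoint union of $E_i$ and $E_j$, and $\rho_{ij}^2=a_i+a_j$. Let $\alpha_{ijk}$ be the product of the two largest of $\sqrt{a_i},\sqrt{a_j},\sqrt{a_k}$. Finally, let $g_{ij}=\mathbb E[P_iP_j|G_\nu(h_i-h_j)|]/\rho_{ij}$, or $0$ if $\rho_{ij}=0$. Appendix B derives the following consequences.

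**Lemma 4.** *The following hold for all $b$ and $i$.*

*(a) If $|u_i-u_j|\le\delta\rho_{ij}$ for all $j$, then $e^{-A\delta}\le\bar p_i(b+u)/\bar p_i(b)\le e^{A\delta}$.*

*(b) We have*
$$\sum_jw_{ij}\rho_{ij}\le A\bar p_i,\qquad\sum_jg_{ij}\rho_{ij}\le A^2\bar p_i,\qquad\sum_{j,k}w_{ijk}\alpha_{ijk}\le A^2\bar p_i.$$

*(c) If $\rho_{jk}\ge\rho>0$ for all $j\ne k$, then the expected number of scores $b_j+G_\nu(h_j)$ within $\Delta$ of the largest is at most $2e^{A\Delta/\rho}$.*

**Approx-admissibility.** The next two lemmas are proved in Appendix C. The first controls how the curvature responds to a change of offsets.

**Lemma 5.** *Suppose $|\phi(E)|\le\kappa\sqrt{\nu(E)}$ for all $E\in\mathcal E$, and write $\Gamma=\Gamma^\nu_\phi$.*

*(a) We have $|\Gamma(b)|\le2A\kappa$.*

*(b) If $Z_i\ge0$ and $|u_i-u_j|\le Z_i\rho_{ij}$ for all $i,j$, then both $|\Gamma(b+u)-\Gamma(b)|$ and $|\partial_u\Gamma(b)|$ are at most $36A^2\kappa\sum_i\bar p_i(b)Z_i$.*

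*(c) We have $\mathbb E|\Gamma(b+G_{\theta\nu})-\Gamma(b)|=O(A^2\kappa\sqrt{D\theta})$.*

The second says that one real round and one unit of Gaussian noise are interchangeable up to a summable error.

**Lemma 6 (Two-Sided Approx-Admissibility).** *Let $\hat\mu$ be a distribution that is $\eta$-close to $\mu$, and let $\nu=r\hat\mu$ with $1\le r\le T-1$. For all $i\ne j$, assume $\rho_{ij}>0$, and also $\rho_{ij}\ge1$ if $\eta>0$. Put $z(x)=\sum_ip_ih_i(x)$ and $\varepsilon_r=A^3(1/r+\eta^2)$. For $x\sim\mu$ and a uniform sign $\epsilon$,*
$$\mathbb E_x\sup_{|c|\le1}\big[R_{r\hat\mu}(b+c\,\mathbf h(x))-c\,z(x)\big]\le R_{(r+1)\hat\mu}(b)+\varepsilon_r,\tag{3}$$
$$\mathbb E_{x,\epsilon}R_{r\hat\mu}(b+\epsilon\,\mathbf h(x))\ge R_{(r+1)\hat\mu}(b)-\varepsilon_r.\tag{4}$$

### 3.2 Regret Analysis with Side-Information

Consider an epoch consisting of rounds $t_0+1,\dots,t_1=t_0+N$. Put $r_0=T-t_0$ and $r_1=T-t_1$, and assume
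$$N\le t_0,\qquad r_1\ge QN.\tag{5}$$
The *side-information* is the block of $N$ features just before the epoch, which the adversary has also seen. Let $\hat\mu$ be its empirical distribution.

Let $\mathcal P$ be the set of patterns of $\mathcal H$ on this block, so that $|\mathcal P|\le e^D$. Let $n_{ij}$ be the Hamming distance between patterns $i$ and $j$. Let $h_i$ be the hypothesis that the oracle returns when asked to realize pattern $i$. Define
$$b_i=\max\{v_{t_0}(h):h\text{ has pattern }i\},\qquad u_i^t=v_t(h_i)-v_{t_0}(h_i),\qquad u=u^{t_1}.$$

**The predictor.** In round $t$ of the epoch we define three quantities.

1. *The play-out* is $z_t^{\mathsf{play}}=\sum_{i\in\mathcal P}p_ih_i(x_t)$, where $p$ has offsets $b+u^{t-1}$ and noise measure $(T-t)\hat\mu$.

2. *The hedge* uses a random center $i\sim q$, where $q$ is the distribution $p$ with offsets $b$ and noise measure $r_1\hat\mu$. For a scale $n$, let $J$ contain each position of the block independently with probability $1/(2n)$. Let $\mathcal P_{i,J}$ be the set of patterns that agree with $i$ on $J$.

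   For $\sigma=\pm1$, let $z_t^{i,J,\sigma}=\sum_jp_jh_j(x_t)$. Here $p$ is formed on $\mathcal P_{i,J}$, with offsets $\sigma u^{t-1}$ and noise measure $(QN+t_1-t)\hat\mu$. Set
$$z_t^{\mathsf{hedge}}=\sum_{\substack{n\in\{1,2,4,\dots\}\\n\le2N}}\ \sum_{\sigma=\pm1}\frac\sigma{\sqrt n}\,\mathbb E_{i,J}\big[z_t^{i,J,\sigma}-h_i(x_t)\big].$$

3. *The target prediction* is $z_t^*=z_t^{\mathsf{play}}+3A^7z_t^{\mathsf{hedge}}$.

The predictor uses an estimate $z_t$ of $z_t^*$, which it can compute without listing $\mathcal P$.

**Lemma 7.** *An estimate $z_t$ with $\mathbb E|z_t-z_t^*|\le A^8/T$ can be computed in expected polynomial time with $O(T^3\log T)$ expected oracle calls.*

*Proof.* We first show how to sample from any of the distributions $p$ above. Each has a noise measure $r\hat\mu$ with $r\ge QN$. Draw $G_{r\hat\mu}$ by placing independent $\mathcal N(0,r/N)$ weights on the block. Let $F_j$ be the offset of pattern $j$ plus its noise, and put
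$$F_j^*=\max\{V(h):h\text{ has pattern }j\}+G_{r\hat\mu}(h_j).$$
Here $V=v_{t-1}$ for the play-out, $V=v_{t_0}$ for the center, and $V=\sigma(v_{t-1}-v_{t_0})$ for $z_t^{i,J,\sigma}$. On $\mathcal G$, Fact 2 gives $|F_j-F_j^*|\le4D$.

One oracle call maximizes $F^*$ over the patterns with prescribed coordinates. Depth-first search over the coordinates, in the spirit of Lawler (1972), therefore lists all patterns of the relevant family with $F_j^*\ge\max F^*-10D$, using $O(N)$ calls per pattern. Distinct patterns have $\rho_{jk}\ge\sqrt Q$. By Lemma 4(c), the expected length of the list is at most $2e^{10AD/\sqrt Q}\le6$.

We compute $F_j$ for each listed pattern with two more calls, and sample in proportion to $e^{F_j}$. On $\mathcal G$, every omitted pattern has $F_j\le\max F-2D$. The total variation error is thus at most $e^{-D}$.

With $O(\log T)$ such draws we obtain an estimate of $z_t^*$ of magnitude $O(A^7)$, whose bias on $\mathcal G$ is $O(A^7e^{-D})$. Averaging $T^2$ independent copies gives expected error $O(A^7/T)$. ∎

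**Analysis of the regret.** We measure progress by a relaxation that uses the *true* distribution. Let $\mathcal F\subset\mathcal H$ be a maximal set with pairwise $\mu$-disagreement greater than $1/T$. By Haussler (1995), $|\mathcal F|\le e(d+1)(2eT)^d\le e^D/2$. Define
$$\tilde R_t=R^{\mathcal F}_{(T-t)\mu}(v_t).$$
The following quantities measure how strongly the labels of the epoch separate a pattern from the others:
$$Z_i=\max_{j\ne i}\frac{|u_i-u_j|}{\sqrt{n_{ij}}},\qquad\bar Z=\sum_iq_iZ_i.$$
An empty maximum is zero. Our main technical lemma, proved in Appendix D, bounds the discrepancy in terms of $\bar Z$.

**Lemma 8 (Discrepancy).** *On $\mathcal G$,*
$$\tilde R_{t_1}-\tilde R_{t_0}\le R^{\mathcal P}_{r_1\hat\mu}(b+u)-R^{\mathcal P}_{r_0\hat\mu}(b)+A^7(1+\bar Z).$$

The adversary can make $\bar Z$ large, but the hedge then gains a comparable amount.

**Lemma 9.** *Condition on any history through round $t_0$ for which $\hat\mu$ is $\sqrt{D/N}$-close to $\mu$. Then*
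$$\mathbb E\sum_{t=t_0+1}^{t_1}c_tz_t^{\mathsf{hedge}}\ge\tfrac13\mathbb E\bar Z-A^4.$$

*Proof.* Fix $n,i,J,\sigma$, and apply (3) to $\mathcal P_{i,J}$ with $c=\sigma c_t$. The errors sum to at most $2A^3D$. Telescoping and using $R_\nu(b)\ge\max_jb_j$, we obtain
$$\mathbb E\sum_t\sigma c_t\big(z_t^{i,J,\sigma}-h_i(x_t)\big)\ge\mathbb E\max_{j\in\mathcal P_{i,J}}\sigma(u_j-u_i)-R^{\mathcal P_{i,J}}_{(Q+1)N\hat\mu}(0)-2A^3D.\tag{6}$$

Let $M=\max_{j\in\mathcal P_{i,J}}n_{ij}$. Pattern $j$ belongs to $\mathcal P_{i,J}$ with probability at most $e^{-n_{ij}/(2n)}$. A union bound then gives $\mathbb E_JM\le2n(D+1)$. By the Gaussian maximal inequality,
$$\mathbb E_JR^{\mathcal P_{i,J}}_{(Q+1)N\hat\mu}(0)\le D+\mathbb E_J\sqrt{2D(Q+1)M}\le A^2\sqrt n.$$
There are at most $D$ scales. After division by $\sqrt n$ and summation over $n$ and $\sigma$, the subtracted terms in (6) total at most $A^4$.

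Every maximum in (6) is nonnegative, since $i\in\mathcal P_{i,J}$. Given $u$ and $i$, let $j$ attain $Z_i$. Take the scale $n\in[n_{ij},2n_{ij})$ and the sign of $u_j-u_i$. Then $j\in\mathcal P_{i,J}$ with probability at least $1/2$, so this term alone contributes at least $Z_i/(2\sqrt2)$. Averaging over $i\sim q$ finishes the proof. ∎

These lemmas combine into a bound for one epoch.

**Theorem 10.** *For every epoch satisfying (5) and every adversary,*
$$\mathbb E\Big[\tilde R_{t_1}-\tilde R_{t_0}-\sum_{t=t_0+1}^{t_1}c_tz_t^*\Big]\le4A^{11}.$$

*Proof.* Under the conditioning of Lemma 9, telescoping (3) on $\mathcal P$ gives
$$\mathbb E\sum_tc_tz_t^{\mathsf{play}}\ge\mathbb E\big[R^{\mathcal P}_{r_1\hat\mu}(b+u)-R^{\mathcal P}_{r_0\hat\mu}(b)\big]-2A^3D.$$
Add $3A^7$ times the inequality of Lemma 9 and apply Lemma 8. The terms in $\bar Z$ cancel, leaving $3A^{11}+A^7+2A^3D$. All variables involved are $O(T^2)$, so the exceptional event of Fact 2 adds $O(1)$. ∎

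### 3.3 Proof of Theorem 2: the Epoch Approach

Start at $t_0=1$. While $T-t_0\ge2Q$, run an epoch of length
$$N=\min\Big\{t_0,\Big\lfloor\frac{T-t_0}{2Q}\Big\rfloor\Big\},$$
which satisfies (5). Outside the epochs, set $z_t=0$. Each epoch either doubles the elapsed time or consumes at least a $1/(4Q)$ fraction of the remaining time. There are thus $O(Q\log T)\le A^4$ epochs.

Let $t^*$ be the end of the last epoch. On $\mathcal G$, Fact 2 gives $\sup_hv_T(h)\le\tilde R_{t^*}+2D+2Q$. By Jensen's inequality, $\tilde R_1\le R^{\mathcal F}_{T\mu}(0)+1$. Summing Theorem 10 over the epochs and using Lemma 7,
$$\mathbb E\Big[\sup_hv_T(h)-\sum_tc_tz_t\Big]\le R^{\mathcal F}_{T\mu}(0)+4A^{15}+O(A^8).$$

It remains to bound the initial relaxation. Apply (4) to $\mathcal F$ with $\hat\mu=\mu$ and $\eta=0$, for $r=T-1,\dots,1$. For the last unit of noise, (2) and convexity give
$$R_\mu(b)\le R_0(b)+\tfrac14\le\mathbb E R_0(b+\epsilon\,\mathbf h(x))+\tfrac14.$$
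Since $R_0(b)\le\max_ib_i+D$, we find
$$R^{\mathcal F}_{T\mu}(0)\le\mathsf{Rad}_T(\mathcal H,\mu)+O(A^3\log T).$$
Fact 3 now gives the regret bound, and Lemma 7 gives the running time. ∎

**Remark 11.** We have not optimized the exponent $45$ or the number of oracle calls. Theorem 2 improves on the $\tilde O(\sqrt{dT})$ guarantees once $T$ exceeds a fixed power of $d\log T$. For shorter horizons, and in the number of calls, the predictor of Buzaglo and Hazan (2026) remains preferable.

## 4 A Logarithmic Lower Bound

We now show that the price is unbounded, even for three hypotheses on two points. The adversary chooses labels that look like fair coins to the predictor but are correlated with the digits of $\mu$ it has not yet learned. The same kind of camouflage appears in the insider-trading model of Kyle (1985).

**Theorem 12.** *There is an absolute constant $C$ such that, for every $d$, some class of VC-dimension $d$ has $\mathsf{Price}_T(\mathcal H)=\Omega(d\log T)$ for all $T\ge Cd^{10}$.*

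*Proof.* Let $\mathcal X=[d]\times\{\mathsf a,\mathsf b\}$. Let $\mathcal H$ consist of the indicators of sets with at most one point in each block $\{l\}\times\{\mathsf a,\mathsf b\}$. Its VC-dimension is $d$.

Let $K$ be the largest integer with $n:=d\sum_{k=1}^K16^k\le(T/d)^{1/4}$, so that $K=\Omega(\log T)$. Divide the first $n$ rounds into phases, where phase $k$ has $d\,16^k$ rounds. Put $\delta_k=c_04^{-k}$ for a small constant $c_0$. Draw independent uniform signs $\xi_{lk}$, and set
$$\theta_l=\tfrac12+\sum_{k=1}^K\delta_k\xi_{lk}\in[\tfrac14,\tfrac34],\qquad\mu(l,\mathsf a)=\frac{\theta_l}d,\qquad\mu(l,\mathsf b)=\frac{1-\theta_l}d.$$

*The labels.* In this proof, write $c_t=2y_t-1\in\{\pm1\}$. If $t$ is in phase $k$ and $x_t=(l,\mathsf a)$, draw $c_t$ with mean
$$\delta_k(\xi_{lk}-\hat\xi_t),\qquad\text{where }\hat\xi_t=\mathbb E[\xi_{lk}\mid\xi_{l,<k},x^t,c^{t-1}].$$
All other labels are fair coins. By the tower property, $\mathbb E[c_t\mid x^t,c^{t-1}]=0$. Every predictor therefore has average regret $\mathbb E\max_h\sum_tc_th(x_t)$.

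*Linearization.* Let $v_l,S_l\in\mathbb Z^2$ be the label sums at the two points of block $l$, over the first $n$ and the last $T-n$ rounds respectively. The block contributes $f(v_l+S_l)$ to the maximum, where $f(s,s')=\max\{0,s,s'\}$.

We use the planar Berry–Esseen theorem (Bentkus, 2003). For $m$ i.i.d. standardized vectors with third absolute moment $\beta$, it bounds the Gaussian approximation error on convex sets by $O(\beta/\sqrt m)$. For $S_l$ this error is $O(\sqrt{d/T})$. Up to this error, the first coordinate of $S_l$ attains $f(S_l)$ with probability
$$\pi(\theta_l),\qquad\text{where }\pi(\theta)=\frac14+\frac{\arcsin\sqrt\theta}{2\pi}.$$
Moreover, two of the three entries in the maximum are within $n$ of each other with probability $O(n\sqrt{d/T})$. Otherwise, adding $v_l$ does not change the winner. Since $n^2\sqrt{d/T}\le1$,
$$\mathbb E[f(v_l+S_l)-f(S_l)\mid\theta_l,v_l]=v_{l\mathsf a}\pi(\theta_l)+v_{l\mathsf b}\pi(1-\theta_l)+O(1).$$
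Apply this both to our labels and to entirely fair labels. The average excess over $\mathsf{Rad}_T(\mathcal H,\mu)$ is then at least
$$\sum_l\mathbb E[v_{l\mathsf a}\pi(\theta_l)]-O(d).\tag{7}$$

*The gain per round.* Fix a block $l$ and a round $t$ in phase $k$. Let $I$ indicate the event $x_t=(l,\mathsf a)$, and let $\theta^0=\frac12+\sum_{j<k}\delta_j\xi_{lj}$. Since $\sum_{j>k}\delta_j\le\delta_k/3$, we have $\xi_{lk}(\pi(\theta_l)-\pi(\theta^0))\ge\delta_k/10$. Therefore
$$\mathbb E[Ic_t\pi(\theta_l)]=\delta_k\,\mathbb E\big[I(\xi_{lk}-\hat\xi_t)(\pi(\theta_l)-\pi(\theta^0))\big]\ge\frac{\delta_k^2}{10}\,\mathbb E\big[I(1-|\hat\xi_t|)\big].$$

With all other signs fixed, flipping $\xi_{lk}$ changes the conditional law of each round through phase $k$ by $O(\delta_k^2/d)$ in KL divergence. The total is $O(c_0^2)$. Let $P_\pm$ be the laws of $(x^{t-1},c^{t-1})$ given $\xi_{l,<k}$ and $\xi_{lk}=\pm1$. By convexity and Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_0$. Given any history and signs, $I=1$ with probability at least $1/(4d)$. By Bayes' rule,
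$$\mathbb E\big[I(1-|\hat\xi_t|)\mid\xi_{l,<k}\big]\ge\frac1{4d}\sum_{\text{histories}}\min\{P_+,P_-\}\ge\frac1{8d}.$$

Each block thus gains at least $c_0^2/80$ per phase, and (7) is at least $c_0^2dK/80-O(d)$. Some value of the signs attains this average. ∎

## 5 Shifting Distributions

Wu et al. (2024) extend their regret bounds to distributions that change over time. Our additive guarantee has no such extension, because exactly optimal play depends on the law of the *future* features.

**Proposition 13.** *Let $\mathcal X=\{\mathsf a,\mathsf b\}$, $\mathcal H=\{0,\mathbf 1_{\{\mathsf a\}}\}$ and $T=2n$, with absolute loss. The features equal $\mathsf a$ for $n$ rounds, and are then either always $\mathsf a$ or always $\mathsf b$. On one of these two sequences, any predictor exceeds the minimax regret of that sequence by $\Omega(\sqrt T)$.*

*Proof.* Suppose the excess is at most $\Delta$ on both sequences. For labels $c_t=2y_t-1\in\{\pm1\}$, $t\le n$, let $g=\sum_{t\le n}c_t\mathbb E\hat y_t$ and $S=\sum_{t\le n}c_t$. Let $S'$ be an independent sum of $n$ fair signs. Put $\alpha=S_+$ and $\beta=\mathbb E_{S'}(S+S')_+$.

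By the argument for Fact 1, the two minimax regrets are $\mathbb E\alpha$ and $\mathbb E\beta$ under uniform $c^n$. Continuing with fair labels shows that, for every $c^n$,
$$g\ge\max\{\alpha-\mathbb E\alpha,\ \beta-\mathbb E\beta\}-\Delta.$$
Since $\mathbb Eg=0$, we get $\Delta\ge\frac12\mathbb E|\beta-\alpha-\mathbb E(\beta-\alpha)|$. By the central limit theorem, the bounded variable $(\beta-\alpha)/\sqrt n$ converges in law to a nonconstant limit. Hence $\Delta=\Omega(\sqrt n)$. ∎

**Remark 14.** A switch to $\mathsf b$ amounts to ending the game, so the example also shows that Theorem 2 requires a known horizon. The exact polynomial in $d$ and $\log T$ remains open. So does the case of real-valued classes, whose differences need not satisfy the hypothesis of Lemma 3.

## Appendix A. Proof of Lemma 3

Let $\gamma$ be the standard Gaussian measure. Moving along $-\sum_j\mathbf n_j$ strictly decreases every $\langle\mathbf n_j,z\rangle$, so $F>0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave. It therefore suffices to prove $F'\le A(F+e^{-5D})$ at points of differentiability. After shifting $\beta$, we may take the point to be $0$.

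Put $\lambda=\max\{5D,\log(1/F(0))\}$, $B=3\sqrt\lambda$ and $\delta=1/(14B)$. We claim that
$$F(-\delta)\ge e^{-7\lambda^2}.\tag{8}$$
Given (8), log-concavity yields
$$F'(0)\le\frac{7\lambda^2}\delta F(0)=294\lambda^{5/2}F(0)\le294(5D)^{5/2}\max\{F(0),e^{-5D}\},$$
where the last step uses that $\lambda^{5/2}e^{-\lambda}$ decreases for $\lambda\ge5D$. This proves the lemma, so it remains to show (8).

**Projection.** Let $U=\{z\in K_0:|\langle\mathbf n_j,z\rangle|\le B\text{ for all }j\}$. Then
$$\gamma(U)\ge e^{-\lambda}-2me^{-9\lambda/2}\ge e^{-\lambda}/2.$$
Let $\Pi$ be the Euclidean projection onto $K_{-\delta}$. For $z\in U$, Carathéodory's theorem applied to the normal cone gives
$$y:=z-\Pi z=\sum_{j\in J}c_j\mathbf n_j,\qquad c_j>0.$$
Here the constraints in $J$ are active at $\Pi z$, and their normals are linearly independent. Since the inner products are nonnegative and $z\in K_0$, we have $c_j\le\langle y,\mathbf n_j\rangle\le\delta$ for $j\in J$. Consequently,
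$$|y|^2\le|J|\delta^2,\qquad|\langle z,y\rangle|\le|J|\delta B.$$
Partition $U$ into Borel sets $U_J$ by choosing the first admissible $J$ in a fixed order.

**Few constraints are active.** The map $z\mapsto z+7y$ preserves $\Pi z$, and is therefore injective. On $U_J$, the map $\Pi$ is the projection onto a fixed affine subspace of codimension $|J|$. So our map is affine on $U_J$, with determinant $8^{|J|}$. It multiplies the Gaussian density by at least $\exp(-|J|(7\delta B+25\delta^2))\ge e^{-|J|}$. The images are disjoint and $8/e>e$, so
$$\sum_Je^{|J|}\gamma(U_J)\le1.$$
The sets with $|J|>3\lambda$ thus have total measure at most $e^{-3\lambda}\le e^{-\lambda}/4$. There are at most $(m+1)^{3\lambda}\le e^{3\lambda^2}$ other sets. Hence some $J$ with $|J|\le3\lambda$ has $\gamma(U_J)\ge e^{-\lambda-3\lambda^2}/4$.

**Moving inside.** For this $J$, let $y_0=\delta\sum_{j\in J}\mathbf n_j$. For $z\in U_J$, nonnegativity of the inner products gives
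$$z-y_0=\Pi z-\sum_{j\in J}(\delta-c_j)\mathbf n_j\in K_{-\delta}.$$
This translation multiplies the density by at least $\exp(-3\lambda\delta B-\frac92\lambda^2\delta^2)\ge e^{-\lambda}$. So $F(-\delta)\ge e^{-2\lambda-3\lambda^2}/4$, which implies (8). ∎

## Appendix B. Proof of Lemma 4

Write $\varepsilon=e^{-5D}$. With independent standard Gumbel variables $\zeta_k$, the weight $p_i$ is the probability that $i$ maximizes $b_k+G_\nu(h_k)+\zeta_k$.

Condition on $\zeta$. The constraints with $\rho_{ik}=0$ become deterministic. The others define a polyhedron with unit normals $(h_k-h_i)/\rho_{ik}$ in a finite-dimensional subspace of $L_2(\nu)$. These normals have nonnegative inner products, because $(h_k-h_i)(h_l-h_i)\ge0$ pointwise.

**Part (a).** Adding $u$ moves each normalized threshold by at most $\delta$ and leaves the deterministic constraints unchanged. By Lemma 3 and averaging over $\zeta$, the quantity $p_i+\varepsilon$ changes by a factor of at most $e^{A\delta}$. The same then holds for $\bar p_i$.

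**Part (b).** Take $u_k=-\delta\rho_{ik}$ in the preceding argument and differentiate at $\delta=0$. By (1),
$$\sum_jw_{ij}\rho_{ij}\le A(p_i+\varepsilon).\tag{9}$$
This is the first inequality. Truncating a standard Gaussian at $4\sqrt D$ gives $g_{ij}\le4\sqrt D\,w_{ij}+\varepsilon$. Together with (9) and $\sum_j\rho_{ij}\le e^{3D/2}$, this gives the second.

For the third, note that $w_{ij}$ is the probability that $i$ wins under $\zeta$ and $j$ wins under an independent copy $\zeta'$. Condition on $\zeta$, $\zeta'$ and the Gaussian noise on $S_{ij}$. The remaining noise in either constraint against $k$ is $G_\nu((1-2h_i)\mathbf 1_{E_k})$. It has variance $a_k$, and these variables are nonnegatively correlated.

Lowering each $b_k$ by $\delta\sqrt{a_k}$ leaves $b_i$ and $b_j$ fixed, and relaxes every normalized constraint by $\delta$. Lemma 3 and (1) give
$$2\sum_kw_{ijk}\sqrt{a_k}\le A(w_{ij}+\varepsilon).$$
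Now $\alpha_{ijk}\le\sqrt{a_k}\,\rho_{ij}+\sqrt{a_j}\,\rho_{ik}$. By symmetry and (9),
$$\sum_{j,k}w_{ijk}\alpha_{ijk}\le A\sum_j(w_{ij}+\varepsilon)\rho_{ij}\le A^2\bar p_i.$$

**Part (c).** Apply Lemma 3 without Gumbel variables. The probability that $j$ is within $\Delta$ of the top is at most $e^{A\Delta/\rho}(\Pr[j\text{ wins}]+\varepsilon)$. Exact ties have probability zero, so summing over $j$ proves the claim. ∎

## Appendix C. Proofs of Lemmas 5 and 6

**A formula for the third derivative.** Suppose $\rho_{ij}>0$. Let $f=(h_i-h_j)/\rho_{ij}$ and $u'_k=\int fh_k\,d\nu$. Then $u'_i-u'_k=a_i/\rho_{ij}$ and $u'_j-u'_k=-a_j/\rho_{ij}$. Gaussian integration by parts and (1) give
$$\hat g_{ij}:=\mathbb E[P_iP_jG_\nu(f)]=\partial_{u'}w_{ij}=\sum_kw_{ijk}\frac{a_i-a_j}{\rho_{ij}},\qquad|\hat g_{ij}|\le g_{ij}.$$
Write $\phi_i=\phi(E_i)$ and $\phi_j=\phi(E_j)$ within each triple. Subtracting $(u_i-u_j)/\rho_{ij}$ times this identity from the last identity in (1), we obtain
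$$\phi(S_{ij})\,\partial_uw_{ij}=\phi(S_{ij})\frac{u_i-u_j}{\rho_{ij}}\hat g_{ij}+2\sum_kw_{ijk}t_{ijk},\tag{10}$$
where
$$t_{ijk}=(\phi_i+\phi_j)\Big(\frac{a_ju_i+a_iu_j}{a_i+a_j}-u_k\Big).$$
Expanding gives
$$t_{ijk}=\phi_i(u_j-u_k)+\phi_j(u_i-u_k)+t'_{ijk},\qquad t'_{ijk}=\frac{(a_j\phi_i-a_i\phi_j)(u_i-u_j)}{a_i+a_j}.\tag{11}$$
In both applications below, $\rho_{ij}=0$ implies $\phi_i=\phi_j=0$, and we read all these terms as zero.

The first term in (11) is antisymmetric in $(j,k)$, and the second in $(i,k)$. Since $w_{ijk}$ is symmetric, *we may replace $t_{ijk}$ by $t'_{ijk}$ whenever all three indices are summed over the same set.*

**Proof of Lemma 5.** By scaling, assume $\kappa=1$. Part (a) follows from Lemma 4(b).

For (b), put $X=\sum_i\bar p_i(b)Z_i$ and $Y_i=\min\{Z_i,1/A\}$. Call $i$ *good* if $Z_i\le1/A$, and *bad* otherwise. For good $i$ and $\tau\in[0,1]$, Lemma 4(a) gives
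$$(1-AZ_i)\,\bar p_i(b)\le\bar p_i(b+\tau u)\le e\,\bar p_i(b).$$
The total $\sum_i\bar p_i$ does not depend on the offsets. Hence
$$\sum_{i\text{ bad}}\bar p_i(b+\tau u)\le AX,\qquad\sum_i\bar p_i(b+\tau u)Y_i\le4X.\tag{12}$$
By Lemma 4(b), the pairs containing a bad index contribute at most $2A^2X$ in absolute value to each of $\Gamma(b)$ and $\Gamma(b+u)$.

We differentiate the contribution of the good pairs in $\tau$ using (10), and bound three kinds of terms.

- The first term of (10) is at most $Y_ig_{ij}\rho_{ij}$ in absolute value.
- For good $k$, we replace $t_{ijk}$ by $t'_{ijk}$, and
$$|t'_{ijk}|\le Y_i\frac{\sqrt{a_ia_j}(\sqrt{a_i}+\sqrt{a_j})}{\sqrt{a_i+a_j}}\le\sqrt2\,Y_i\alpha_{ijk}.$$
- For bad $k$, we have $Z_i,Z_j\le Y_k$. By concavity of the square root,
$$|t_{ijk}|\le Y_k\frac{a_j\sqrt{a_i+a_k}+a_i\sqrt{a_j+a_k}}{\sqrt{a_i+a_j}}\le Y_k\sqrt{2a_ia_j+a_k(a_i+a_j)}\le2Y_k\alpha_{ijk}.$$

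By Lemma 4(b) and (12), the derivative is at most $(1+2\sqrt2+4)A^2\cdot4X\le32A^2X$ in absolute value. Thus $|\Gamma(b+u)-\Gamma(b)|\le36A^2X$. Applying this to $\tau u$ and letting $\tau\to0$ gives the bound on $\partial_u\Gamma$.

For (c), apply (b) with $u=G_{\theta\nu}$ and every $Z_i$ equal to $\max_{\rho_{jk}>0}|u_j-u_k|/\rho_{jk}$. This maximum has expectation at most $2\sqrt{D\theta}$. ∎

**Proof of Lemma 6.** Let $\psi_x(c)=R_\nu(b+c\,\mathbf h(x))$, and let $\delta_x$ be the point mass at $x$. By (1),
$$\psi'_x(0)=z(x),\qquad\psi''_x(c)=\tfrac12\Gamma^\nu_{\delta_x}(b+c\,\mathbf h(x))\ge0.$$
By Taylor's theorem, the left sides of (3) and (4) both equal
$$R_\nu(b)+\tfrac14\Gamma^\nu_\mu(b)+O\Big(\mathbb E_x\sup_{|c|\le1}|\psi_x'''(c)|\Big).\tag{13}$$

*The remainder.* Adding $c\,\mathbf h(x)$ increases each $P_i$ by a factor of at most $e$. Apply (10) and (11) with $\phi=\delta_x$ and $u=\mathbf h(x)$. With all weights evaluated at $b$, this gives
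$$\sup_{|c|\le1}|\psi_x'''(c)|\le e^3\sum_{i\ne j}\Big(\mathbf 1_{S_{ij}}(x)\frac{g_{ij}}{\rho_{ij}}+\sum_kw_{ijk}\frac{a_j\mathbf 1_{E_i}(x)+a_i\mathbf 1_{E_j}(x)}{a_i+a_j}\Big).$$
Closeness gives $\mu(E)\le2\nu(E)/r+2\eta^2$. Our assumption gives $\eta^2/\rho_{ij}\le\eta^2\rho_{ij}$. Also, $2a_ia_j/(a_i+a_j)\le\alpha_{ijk}$. So the expectation over $x$ is at most
$$2e^3\Big[\Big(\frac1r+\eta^2\Big)\sum_{i,j}g_{ij}\rho_{ij}+\frac1r\sum_{i,j,k}w_{ijk}\alpha_{ijk}+\eta^2\Big]=O\Big(A^2\Big(\frac1r+\eta^2\Big)\Big),$$
by Lemma 4(b).

*The main term.* We have $|\mu(S_{ij})-\hat\mu(S_{ij})|\le2\eta\rho_{ij}/\sqrt r+\eta^2$. Lemma 4(b) then gives
$$|\Gamma^\nu_\mu(b)-\Gamma^\nu_{\hat\mu}(b)|\le4A\eta/\sqrt r+\eta^2.$$
Next, $\phi=\hat\mu$ satisfies the hypothesis of Lemma 5 with $\kappa=r^{-1/2}$. By (2) and Lemma 5(c),
$$R_{(r+1)\hat\mu}(b)-R_\nu(b)=\frac14\int_0^1\mathbb E\,\Gamma^\nu_{\hat\mu}(b+G_{(s/r)\nu})\,ds=\frac14\Gamma^\nu_{\hat\mu}(b)+O\Big(\frac{A^2\sqrt D}r\Big).$$
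Hence (13) differs from $R_{(r+1)\hat\mu}(b)$ by $O(A^2\sqrt D\,(1/r+\eta^2))\le\varepsilon_r$. ∎

## Appendix D. Proof of Lemma 8

**A common family.** Form $\mathcal F'$ by adding to $\mathcal F$, for each pattern $i$, a hypothesis attaining $b_i$. Then $|\mathcal F'|\le e^D$. Let $i(h)$ be the pattern of $h$. On $\mathcal F'$ define
$$\tilde b(h)=v_{t_0}(h)+b_{i(h)}-\log\sum_{h'\in\mathcal F':\,i(h')=i(h)}e^{v_{t_0}(h')},\qquad\tilde u(h)=u_{i(h)}.$$
We have $v_{t_0}-D\le\tilde b\le v_{t_0}$. By Fact 2, $|\tilde u-(v_{t_1}-v_{t_0})|\le4D$. Let $\mu_s=(1-s)\hat\mu+s\mu$, and set
$$f(s)=R^{\mathcal F'}_{r_1\mu_s}(\tilde b+\tilde u)-R^{\mathcal F'}_{r_0\mu_s}(\tilde b).$$
Let $p^s$ be the distribution $p$ on $\mathcal F'$ with offsets $\tilde b$ and noise measure $r_1\mu_s$.

At $s=0$, hypotheses with the same pattern receive the same noise. Thus
$$f(0)=R^{\mathcal P}_{r_1\hat\mu}(b+u)-R^{\mathcal P}_{r_0\hat\mu}(b),$$
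and $i(h)$ has law $q$ under $p^0$.

At $s=1$, restricting the sum to $\mathcal F$ gives $R^{\mathcal F'}_{r_1\mu}(\tilde b+\tilde u)\ge\tilde R_{t_1}-5D$. For the other term, map each $h\in\mathcal F'$ to a member of $\mathcal F$ within $\mu$-distance $1/T$. This changes $v_{t_0}$ by at most $2D$, and the noise by a Gaussian of variance at most $1$. Hence
$$R^{\mathcal F'}_{r_0\mu}(\tilde b)\le\tilde R_{t_0}+D+2D+\sqrt{2D}.$$
Together these give
$$\tilde R_{t_1}-\tilde R_{t_0}\le f(1)+9D.\tag{14}$$

**Interpolation.** Fix $s\in(0,1)$. Let $\nu=r_1\mu_s$, $\phi=\mu-\hat\mu$ and $\Gamma=\Gamma^\nu_\phi$. Put
$$\kappa=\sqrt{\frac D{Nr_1s(1-s)}},\qquad\omega=\sqrt{\frac N{r_1(1-s)}},\qquad\vartheta(s)=\frac1{\sqrt s\,(1-s)},$$
so that $r_1\kappa\omega=\sqrt D\,\vartheta(s)$. By closeness and the Cauchy–Schwarz inequality,
$$|\phi(E)|\le\sqrt{D/N}\,\big(\sqrt{\mu(E)}+\sqrt{\hat\mu(E)}\big)\le\kappa\sqrt{\nu(E)}.$$
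Since $\nu\ge r_1(1-s)\hat\mu$, we also have
$$\sqrt{n_{i(h)i(h')}}\le\omega\rho_{hh'}.\tag{15}$$

With $G'=G_{(N/r_1)\nu}$, equation (2) gives
$$\begin{aligned}4f'(s)&=r_1\Gamma(\tilde b+\tilde u)-r_0\,\mathbb E\,\Gamma(\tilde b+G')\\&=r_1\big[\Gamma(\tilde b+\tilde u)-\Gamma(\tilde b)\big]-r_1\mathbb E\big[\Gamma(\tilde b+G')-\Gamma(\tilde b)\big]-N\,\mathbb E\,\Gamma(\tilde b+G').\end{aligned}$$
We bound the three terms by parts (b), (c) and (a) of Lemma 5, respectively. For the first, (15) supplies the constants $\omega Z_{i(h)}$. For the other two, we use $N/r_1\le\sqrt{N/r_1}\le\omega$. This gives
$$|f'(s)|\le A^3\vartheta(s)\Big(1+\sum_h\bar p^s_hZ_{i(h)}\Big).\tag{16}$$

We will use (16) up to $s^*=1-T^{-2}$, noting that
$$\int_0^{s^*}\vartheta(s)\,ds\le\log(4T^2)\le D.$$
Beyond $s^*$, Lemma 5(a) gives $|f'(s)|\le AT\sqrt{D/(s(1-s))}$. The integral of this over $[s^*,1]$ is $O(A\sqrt D)$.

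**Returning to the predictor's distribution.** The average in (16) is taken under $p^s$, which depends on $\mu$. To compare it with $\bar Z$, we smooth $Z$ by setting
$$W_i=\max_{j,k\in\mathcal P}\frac{|u_j-u_k|}{Q+\sqrt{n_{ij}}+\sqrt{n_{ik}}}.$$
The triangle inequality gives $W_i\le Z_i$. Taking $k=i$ and using $n_{ij}\ge1$ for $j\ne i$ gives $Z_i\le(1+Q)W_i$. Moving the center from $i$ to $i'$ changes each denominator by a factor of at most $1+2\sqrt{n_{ii'}}/Q$. Therefore
$$|W_i-W_{i'}|\le\frac{2W_i}Q\sqrt{n_{ii'}}.\tag{17}$$

Regard $W$ as a vector on $\mathcal F'$, and let $X(s)=\sum_h\bar p_h^sW_{i(h)}$. By (1) and (2), $X'(s)=\frac{r_1}4\partial_W\Gamma(\tilde b)$. Lemma 5(b), with (15) and (17), gives
$$|X'(s)|\le\frac{18A^2r_1\kappa\omega}QX(s)\le\frac{\vartheta(s)}DX(s).$$
By Grönwall's inequality, $X(s)\le eX(0)$ for $s\le s^*$. Since $W_i\le Z_i\le N\le e^D$, we have $X(0)\le\bar Z+1$. Hence
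$$\sum_h\bar p^s_hZ_{i(h)}\le e(1+Q)(1+\bar Z)\le3A^3(1+\bar Z).$$

Substituting into (16) and integrating, we obtain
$$f(1)-f(0)\le4A^6D(1+\bar Z)+O(A\sqrt D).$$
Together with (14), this proves the lemma. ∎
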